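# Optimal bias and the sharp consistency threshold for the fraction of variance explained by a model under Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in neural responses lowers their measured correlation with a model. Pospisil and Bair proposed an estimator of the noise-free squared correlation, $r^2_{\rm ER}$, and proved that it converges as the number of stimuli grows at a fixed signal-to-noise ratio (SNR). They left open how far its bias can be reduced, which matters most when estimates are averaged over neurons. We work in their model, with $m\ge3$ stimuli, $n\ge2$ repeats and independent Gaussian noise of unknown common variance. We give a closed-form estimator whose bias is exactly proportional to the probability that the $F$ statistic for tuning is at most one. At fixed SNR this bias is exponentially small in $m$. For fixed $n$, no sequence of estimators with bounded second moments has bias uniformly of the order of a higher power of that probability. The mean squared error is minimax optimal up to a constant. We then show that the average of $r^2_{\rm ER}$ over $N$ independent neurons, each with SNR at least a known value $s$, can be estimated uniformly consistently if and only if
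$$mns\,(\log eN)^{3/2}\big/\sqrt{m+\log eN}\to\infty .$$
For one neuron, this condition remains sufficient under independent, non-Gaussian noise with unequal variances and bounded fourth moments.

## Author summary

Corrections for neural noise divide by an estimate of signal strength, and the division creates a bias that averaging over neurons does not remove. For Gaussian noise, we replace the division by a factor computed from the p-value of the usual test for tuning, and we find the remaining bias exactly. We also determine how weak the tuning can be before the fit of a model can no longer be measured, for one neuron or for a population.

## Introduction

A small correlation between model predictions and recorded responses can reflect either a poor model or a noisy neuron. The quantity $r^2_{\rm ER}$, the squared correlation between the predictions and the expected responses, separates these cases. Building on Sahani and Linden [2] and Haefner and Cumming [3], Pospisil and Bair [1] estimated it by a ratio of unbiased estimators, $\hat r^2_{\rm ER}$. Their main theorem states that $\hat r^2_{\rm ER}\to r^2_{\rm ER}$ in probability as $m\to\infty$, for Gaussian noise of constant variance and fixed SNR.

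That theorem provides neither a rate nor a bound on bias. In simulations, Pospisil and Bair found a bias at low SNR. They noted that it would persist in population averages, and they asked for its reduction and for its dependence on $m$, $n$ and SNR. More recently, Maier et al. [4] bounded the finite-sample bias of related noise ceiling estimators by $O(1/m)$ when the signal is bounded away from zero. Li and Ni [5] stabilized a related correction with an $F$-test, without claiming optimality.

Here we answer the bias question in the Gaussian model of [1], with an exact formula and lower bounds that apply to all estimators with bounded second moment. We also replace the consistency theorem by a necessary and sufficient condition on the numbers of stimuli, repeats and neurons and on the minimum SNR.

## Results

We begin with the new estimator and its error, and then show that its bias is optimal. Next we give the consistency threshold and relax the noise assumptions. All proofs are in Methods. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

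### Bias of $\hat r^2_{\rm ER}$ and its correction

Unless stated otherwise, the responses $Y_{i,j}\sim N(\mu_i,\sigma^2)$ are independent, for $m\ge3$ stimuli and $n\ge2$ repeats. The predictions $\nu_i$ are fixed, and neither $\mu$ nor $\nu$ is constant. As in [1],
$$\rho:=r^2_{\rm ER}=\frac{\big(\sum_i(\nu_i-\bar\nu)(\mu_i-\bar\mu)\big)^2}{\sum_i(\nu_i-\bar\nu)^2\sum_i(\mu_i-\bar\mu)^2},\qquad {\rm SNR}=\frac{\sum_i(\mu_i-\bar\mu)^2}{m\sigma^2}.$$
We write
$$p=m-1,\qquad q=m(n-1),\qquad \lambda=mn\,{\rm SNR},\qquad I=\frac{\lambda^2}{m+\lambda}.$$
Let $\hat r^2$ be the ordinary squared correlation between the $\nu_i$ and the trial averages $\bar Y_i$. Define
$$T=n\sum_i(\bar Y_i-\bar Y)^2,\qquad S=\sum_{i,j}(Y_{i,j}-\bar Y_i)^2,\qquad F=\frac{T/p}{S/q},\qquad U=\frac{T}{T+S}.$$
The estimator of [1], with $\hat\sigma^2=S/q$, can be rearranged as
$$\hat r^2_{\rm ER}=\frac1p+\Big(\hat r^2-\frac1p\Big)\frac{F}{F-1}.\tag{1}$$
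Because of the pole at $F=1$, it has no expectation (see Methods, "Exact bias").

We change only the last factor. Put $a=p/2$ and $d=q/2$. Let $f$ be the ${\rm Beta}(a,d)$ density and let $\pi(u)=\int_u^1f$, so that $\pi(U)$ is the p-value of the $F$-test for tuning. The event $F>1$ is the event $U>\bar u:=a/(a+d)$. Our estimator is
$$\tilde r^2_{\rm ER}=\frac1p+\Big(\hat r^2-\frac1p\Big)h(U),\qquad
h(u)=\begin{cases}1+\dfrac{a\,\pi(u)}{uf(u)},&u>\bar u,\\[3mm]
\dfrac{\pi(\bar u)}{1-\pi(\bar u)}\Big(\dfrac{a(1-\pi(u))}{uf(u)}-1\Big),&u\le\bar u.\end{cases}\tag{2}$$
It has no tuning parameter. Let $\beta(\lambda)=P(F\le1)$, which is a noncentral $F$ probability.

**Theorem 1.** *For all $m\ge3$, $n\ge2$ and ${\rm SNR}>0$,*
$$E[\tilde r^2_{\rm ER}]-\rho=-\Big(\rho-\frac1p\Big)\frac{\beta(\lambda)}{\beta(0)},\qquad \frac{\beta(\lambda)}{\beta(0)}\le e\,\beta(\lambda)\le e^{1-I/12}.\tag{3}$$
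*The mean squared error is at most $C\min(1,1/I)$. Uniformly over $I\ge1$, it equals $V(1+O(I^{-1/2}))$, where*
$$V=\frac{4\lambda\rho(1-\rho)+2(1-\rho)^2+2(p-1)\rho^2+2(p\rho-1)^2/q}{\lambda^2}.\tag{4}$$

Here $V$ is the variance of the linearization of $\hat r^2_{\rm ER}$, so the correction costs no precision to first order. For the main simulation setting of [1], namely $m=362$, $n=4$ and ${\rm SNR}=0.5$, the bias is smaller than $10^{-43}$ in magnitude (take $t=1/3$ in Eq 8).

### Optimality of the bias

Neither the order of the exponent in Eq 3 nor the power of $\beta$ can be improved.

**Theorem 2.** *Let $M\ge1$.*

*(a) Let $s>0$ and evaluate $I$ at ${\rm SNR}=s$. Every estimator $\delta$ with $E[\delta^2]\le M$ whenever ${\rm SNR}\ge s$ satisfies*
$$\sup_{{\rm SNR}\ge s}|E[\delta]-\rho|\ge cM^{-1}e^{-CI}.$$

*(b) Fix $n\ge2$ and $\eta>0$. For all sufficiently large $m$, no estimator satisfies both $E[\delta^2]\le M$ and $|E[\delta]-\rho|\le M\beta(\lambda)^{1+\eta}$ at every $(\mu,\sigma)$ with ${\rm SNR}>0$.*

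Theorem 1 attains the conditions in (b) with $\eta=0$ and an absolute constant $M$.

### Consistency in stimuli, repeats and neurons

Consider $N\ge1$ independent neurons recorded with the same $m$ and $n$. Each has its own $\mu$, $\sigma$ and $\nu$, and each has ${\rm SNR}\ge s$ for a known $s>0$. Let $\bar\rho$ be the average of their values of $r^2_{\rm ER}$, and let
$$\mathcal R=\inf_\delta\,\sup\,\big(E[(\delta-\bar\rho)^2]\big)^{1/2}.$$
The infimum is over all functions of the pooled data and the supremum is over all such populations. Evaluate $\lambda$ and $I$ at ${\rm SNR}=s$, and put
$$\ell=\log(eN),\qquad \Lambda=\frac{\lambda\,\ell^{3/2}}{\sqrt{m+\ell}}.$$

**Theorem 3.** *Let $m\ge3$, $n\ge2$, $N\ge1$ and $s>0$.*

*(a) If $\ell\le I/7$, then $\mathcal R\asymp(NI)^{-1/2}$, and the average of the estimates $\tilde r^2_{\rm ER}$ attains this rate.*

*(b) If $\ell>I/7$, then $c\,e^{-C\sqrt\Lambda}\le\mathcal R\le C\,e^{-c\sqrt\Lambda}$.*

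*Along any sequence of $(m,n,N,s)$, we have $\mathcal R\to0$ if and only if $\Lambda\to\infty$.*

For $N=1$ the minimax mean squared error is therefore of order $\min(1,1/I)$, which $\tilde r^2_{\rm ER}$ attains. The consistency condition becomes $ns\sqrt m\to\infty$, so the SNR may tend to zero.

For populations, plain averaging retains the optimal rate up to a number of neurons exponential in $I$. Beyond that point a different estimator gives slower but continued improvement. With $m$, $n$ and $s$ fixed, $\log(1/\mathcal R)\asymp\sqrt{\lambda\log N}$ as $N\to\infty$. Thus three stimuli and two repeats suffice for consistency in the number of neurons.

### Consistency without normality or equal variances

**Theorem 4.** *Suppose only that $Y_{i,j}=\mu_i+e_{i,j}$, where the errors are independent, have mean zero and satisfy $E[e_{i,j}^4]\le3\sigma^4$. Define SNR using this $\sigma$. If $n\,{\rm SNR}\sqrt m\to\infty$, then $\tilde r^2_{\rm ER}-\rho$ and $\hat r^2_{\rm ER}-\rho$ both tend to zero in probability.*

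This contains the theorem of [1]. It also covers Poisson counts with bounded rates, with no variance-stabilizing transform.

### Comparison to prior methods

At fixed $n$ and SNR, Theorem 1 gives bias exponentially small in $m$. By comparison, [1] proves convergence in probability, and [4] proves polynomial bounds. The bounds of [4] concern the noise ceiling itself and allow temporally correlated noise, which we do not treat. The exactly unbiased correlation estimators of Olkin and Pratt [6] apply to random samples from a normal population, rather than to a fixed tuning curve.

Several ideas used here come from other problems. Voinov [7] estimated the reciprocal of a positive normal mean by the ratio of a tail probability to a density. Andrews and Armstrong [8] applied this to instrumental variables, and Bhagwat and Marchand [9] extended it to one-parameter exponential families. Voinov's estimator has infinite variance. The two-sided form in Eq 2 avoids this, and is modelled on the solution of Stein's equation for an indicator [10]. Doss and Sethuraman [11] showed qualitatively that bias reduction forces the variance to grow when no unbiased estimator exists.

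The scale $\lambda\asymp\sqrt m$ for $N=1$ is familiar from signal detection [12] and from many weak instruments [13]. Theorem 3(b) uses polynomial approximation and moment matching [14, 15], in particular the Chebyshev method of Wu and Yang [16] for support size. Theorem 2(b) uses the argument behind Hardy's uncertainty principle [17].

## Discussion

### Summary

Under Gaussian noise, the bias of a corrected $r^2$ can be reduced to a multiple of the probability that the estimated signal variance is negative. This bias can be calculated from $m$, $n$, SNR and $r^2_{\rm ER}$ when an experiment is planned. Theorem 3 shows how far additional neurons can compensate for weak tuning. When $\log N\le m$, they lower the required SNR by a factor of order $(\log eN)^{3/2}$, and no method does better.

### Further work

Theorems 1–3 require Gaussian noise of constant variance, and Theorem 3 requires independent neurons. The constants in the two exponents of Theorem 3(b) do not match. The estimator used there needs the lower bound $s$ and has not been tuned for practical use. Like $\hat r^2_{\rm ER}$, our estimators can leave $[0,1]$, and truncation would alter their bias. We have not run simulations or constructed confidence intervals.

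## Materials and methods

### Assumptions and terminology

An orthogonal transformation turns the data of one neuron into independent normal coordinates of variance $\sigma^2$:

- a coordinate $X$ along the centered predictions, with mean $\theta$, where $\theta^2=\rho\lambda\sigma^2$;
- a vector $W\in\mathbb R^{m-2}$ with mean $\vartheta$, where $\|\vartheta\|^2=(1-\rho)\lambda\sigma^2$;
- a coordinate for the grand mean;
- $q$ residual coordinates with mean zero and sum of squares $S$.

Then $T=X^2+\|W\|^2$ and $\hat r^2=X^2/T$. Our estimators are scale invariant, so we set $\sigma=1$ in the upper bounds. We write $\rho'=\rho-1/p$, $D=T-p\hat\sigma^2$ and $\|\cdot\|_r$ for the $L^r$ norm. Note that $a\ge1$ and $d\ge a+\frac12$, so $f$ is log-concave. Also $I$ increases with $\lambda$, and
$$I\ge\frac{\lambda^2}{2m}\ \text{ if }\lambda\le m,\qquad I\ge\frac\lambda2\ \text{ if }\lambda\ge m,\qquad \sqrt I\le\frac{\lambda}{\sqrt m}\le1+2I.\tag{5}$$

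We use four published facts.

**F1** [18]. A log-concave density on $\mathbb R$ has a log-concave survival function and puts mass at least $1/e$ below its mean.

**F2** [19]. A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_4\le3\|Q\|_2$.

**F3** (Chebyshev; see [20]). For $x_0>1$, the uniform distance on $[-1,1]$ from $1/(x_0+x)$ to the polynomials of degree less than $k$ is $e^{-(k-1)\operatorname{arccosh}x_0}/(x_0^2-1)$.

**F4** [21]. Let $g$ be holomorphic on a closed sector of opening less than a right angle, with $\log|g(z)|\le O(1+|z|^2)$. If $g$ is bounded on the two edges, it is bounded on the sector. A bounded holomorphic function on $\operatorname{Re}z\ge0$ with $\int\log|g(iy)|\,(1+y^2)^{-1}dy=-\infty$ is identically zero.

### Exact bias

**Lemma 1.** *For bounded measurable $\psi$ with $\int_0^1\psi f=1$, define*
$$h_\psi(u)=1-\psi(u)+\frac{a}{uf(u)}\int_u^1(1-\psi)f,\qquad \delta[\psi]=\frac1p+\Big(\hat r^2-\frac1p\Big)h_\psi(U).$$
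*Then $E\,\delta[\psi]-\rho=-\rho'\,E\,\psi(U)$.*

*Proof.* We represent the noncentral chi-squared laws as Poisson mixtures. Let $J$ and $K$ be independent Poisson variables with means $\rho\lambda/2$ and $(1-\rho)\lambda/2$, and let $L=J+K$. Given $(J,K)$, the variables $X^2$, $\|W\|^2$ and $S$ are independent central chi-squares with $1+2J$, $p-1+2K$ and $q$ degrees of freedom.

By beta–gamma independence, $\hat r^2\sim{\rm Beta}(\frac12+J,a-\frac12+K)$ is then independent of $U\sim{\rm Beta}(a+L,d)$. The latter law depends only on $L$, so the two are also independent given $L$. Since $E[J\mid L]=\rho L$,
$$E\Big[\hat r^2-\frac1p\,\Big|\,L\Big]=\frac{1/2+\rho L}{a+L}-\frac1p=\rho'\frac{L}{a+L}.\tag{6}$$

Put $\Psi(u)=\int_u^1(1-\psi)f$. It is bounded in magnitude by a multiple of $\min(\pi(u),1-\pi(u))$, so $h_\psi$ is bounded. Given $L$, the density of $U$ is proportional to $u^Lf(u)$. For $L\ge1$, integration by parts gives $\int u^{L-1}\Psi=L^{-1}\int u^L(1-\psi)f$. Hence
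$$E[h_\psi(U)\mid L]=\frac{a+L}{L}\,E[1-\psi(U)\mid L].\tag{7}$$
Multiplying Eqs 6 and 7 yields $E[\delta[\psi]-1/p\mid L]=\rho'E[1-\psi(U)\mid L]$. For $L=0$, both sides of this last identity vanish. Averaging over $L$ completes the proof. ∎

The same conditional independence shows that Eq 1 is not integrable, since $F$ has a positive continuous density at 1.

**Proof of Eq 3.** The choice $\psi=\mathbf 1\{u\le\bar u\}/\beta(0)$ gives $h_\psi=h$, which proves the identity. F1 gives $\beta(0)\ge1/e$. For $0\le t\le1/4$,
$$E\,e^{-tD}=(1+2t)^{-p/2}\,e^{-\lambda t/(1+2t)}\,(1-2tp/q)^{-q/2}\le e^{-t\lambda+3t^2(m+\lambda)}.\tag{8}$$
Here we used $\log(1+y)\ge y-y^2/2$, the bound $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$, and $p\le q$. Markov's inequality with $t=\lambda/(6(m+\lambda))$, and then with half this value, gives
$$\beta(\lambda)=P(D\le0)\le e^{-I/12},\qquad P(D\le\lambda/2)\le e^{-I/48}.\tag{9}$$

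### Mean squared error of $\tilde r^2_{\rm ER}$

**Lemma 2.** *We have $0\le h\le3\sqrt m$. Whenever $D>0$,*
$$\tilde r^2_{\rm ER}-\frac1p=(1-\xi)\Big(\hat r^2_{\rm ER}-\frac1p\Big)\qquad\text{with}\qquad0\le\xi\le\frac{4p\hat\sigma^4}{D^2}.\tag{10}$$

*Proof.* Let $G(u)=a\pi(u)/(uf(u))$, which decreases by F1, and let $\omega=1/a+1/d\le2$. The function
$$\frac{a(1-\pi(u))}{uf(u)}=a\int_0^1t^{a-1}\Big(\frac{1-ut}{1-u}\Big)^{d-1}dt$$
increases from 1. It follows that $0\le h\le1+G(\bar u)$. Stirling's bounds give
$$\frac{\Gamma(a)\Gamma(d)}{\Gamma(a+d)}\le2.51\,e^{\omega/12}\sqrt\omega\;\bar u^a(1-\bar u)^d.$$
As $a(1-\bar u)=1/\omega$, we obtain $G(\bar u)\le3/\sqrt\omega\le3\sqrt a$. This proves the first claim.

Now let $u>\bar u$, put $F=du/(a(1-u))$, and let $\varepsilon(u)=\pi(u)^{-1}\int_u^1\pi$. Integrating the derivative of $t(1-t)f(t)$ over $[u,1]$ gives
$$u(1-u)f(u)=\pi(u)\big[(a+d)(u+\varepsilon(u))-a\big],$$
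and therefore
$$\frac1G=F-1+\frac{(a+d)\,\varepsilon(u)}{a(1-u)}.$$
Bounding the concave function $\log\pi$ by its tangent at $u$ gives $0\le\varepsilon(u)\le\pi(u)/f(u)=uG/a$. Consequently $0\le1-(F-1)G\le\omega FG^2$. Thus
$$\xi:=1-\frac{(1+G)(F-1)}F=\frac{1-(F-1)G}F$$
satisfies $0\le\xi\le\omega G^2\le\omega/(F-1)^2$. Finally, $\omega\le4/p$ and $F-1=D/(p\hat\sigma^2)$. The case $S=0$ follows by continuity, with $h(1)=1$. ∎

**Completion of Theorem 1.** Define
$$Q=(1-\rho)X^2-\rho\|W\|^2+(p\rho-1)\hat\sigma^2,$$
so that $\hat r^2_{\rm ER}-\rho=Q/D$. Chi-squared moments give $EQ=0$, ${\rm Var}\,Q=\lambda^2V$, $ED=\lambda$ and
$${\rm Var}\,D=2p+4\lambda+2p^2/q\le4\lambda^2/I.$$
Eq 4 implies
$$V\le4/I,\qquad \lambda\sqrt V\ge c(1+\rho\sqrt m)\ge c\sqrt m\,|\rho'|.\tag{11}$$
The beta law in Lemma 1 gives $E[(\hat r^2)^4\mid J,K]\le((J+4)/a)^4$, so $\|\hat r^2\|_4\le C(1+\rho\lambda)/m$. By Lemma 2,
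$$\|\tilde r^2_{\rm ER}-\rho\|_4\le C\,\frac{1+\rho\sqrt m}{\sqrt m}\Big(1+\frac\lambda{\sqrt m}\Big).\tag{12}$$
For $I\le1$ this is at most $C$, by Eq 5.

Let $I\ge1$ and put $R=\tilde r^2_{\rm ER}-\rho-Q/\lambda$. Eqs 5, 11 and 12, together with F2, give $\|R\|_4\le CI^2\sqrt V$. By Hölder's inequality and Eq 9,
$$\|R\,\mathbf 1\{D\le\lambda/2\}\|_2\le CI^2e^{-I/192}\sqrt V\le C\sqrt{V/I}.$$
On the event $D>\lambda/2$, Eq 10 gives
$$R=-\xi\rho'-\frac{\xi Q}D+\frac{Q(\lambda-D)}{\lambda D},\qquad \xi\le\frac{16m\hat\sigma^4}{\lambda^2}.$$
We have $\|\hat\sigma^4\|_4\le C$. By Hölder's inequality, F2 and Eq 11, the three terms restricted to this event have $L^2$ norms at most $C\sqrt{Vm}/\lambda$, $C\sqrt V\,m/\lambda^2$ and $C\sqrt{V/I}$. Since $m/\lambda^2\le1/I$, we conclude that $\|R\|_2\le C\sqrt{V/I}$. As $\|Q/\lambda\|_2=\sqrt V$, the theorem follows. ∎

### Consistency under general noise

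**Proof of Theorem 4.** Take $\sigma=1$. Let $z_i=n^{-1/2}\sum_je_{i,j}$ and let $s_i^2$ be the sample variance for stimulus $i$. Independence gives $Ez_i^2=Es_i^2$, and the moment assumption gives $Ez_i^4+Es_i^4\le C$. By Chebyshev's inequality,
$$D-\lambda=2\sqrt n\sum_i(\mu_i-\bar\mu)z_i+\sum_i(z_i^2-s_i^2)-m\bar z^2+\hat\sigma^2=O_P(\sqrt\lambda+\sqrt m).$$
Likewise $X=\theta+O_P(1)$ and $\hat\sigma^2=O_P(1)$. The hypothesis says that $\lambda/\sqrt m\to\infty$. Hence $D/\lambda\to1$ in probability, and $\hat r^2_{\rm ER}=(X^2-\hat\sigma^2)/D=\rho+o_P(1)$. Eq 10 is deterministic and gives $\xi=O_P(m/\lambda^2)$, so the same conclusion holds for $\tilde r^2_{\rm ER}$. ∎

### Estimation of the population average

**Upper bound in Theorem 3(a).** By Theorem 1 and independence, the average has mean squared error at most $C/(NI)+e^{2-I/6}$. Since $N\le e^{I/7}$, we have $e^{-I/6}\le e^{-I/42}/N\le42/(NI)$.

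For part (b), we construct estimators whose biases are pure exponentials in $\lambda$, and then combine them so that the biases nearly cancel. For $0\le t\le1/4$, let
$$\psi_t(u)=\frac{f(u/(1-t))}{(1-t)f(u)},$$
with $f=0$ outside $(0,1)$. This function is bounded and $\int\psi_tf=1$.

**Lemma 3.** *At every parameter value,*
$$E\,\delta[\psi_t]-\rho=-\rho'e^{-t\lambda/2},\qquad \|\delta[\psi_t]-1/p\|_2\le Ce^{Cmt^2}.$$

*Proof.* For bounded $g$, a change of variables gives
$$E[g(U)\psi_t(U)\mid L]=(1-t)^L\,E[g((1-t)U)\mid L].\tag{13}$$
Taking $g=1$ gives $E\psi_t(U)=E(1-t)^L=e^{-t\lambda/2}$. Lemma 1 then gives the bias.

Next take $g=\psi_t$, and note that
$$\psi_t((1-t)u)=(1-t)^{-a}\Big(1+\frac{tu}{1-u}\Big)^{-(d-1)}.$$
Given $L$, let $G_1,G_2,G_3$ be independent gamma variables of unit scale and shapes $a+L$, $d$ and $d-1$. Then $U/(1-U)$ has the law of $G_1/G_2$. Evaluating $E\,e^{-tG_1G_3/G_2}$ in two ways shows that
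$$E(1+tG_1/G_2)^{-(d-1)}=E(1+tG_3/G_2)^{-(a+L)}\le E(1+tG_3/G_2)^{-a}.$$
The weighted arithmetic–geometric mean inequality gives $1+ty\ge(1+t)y^{t/(1+t)}$. With $\zeta=at/(1+t)$, the last expectation is therefore at most
$$(1+t)^{-a}\,\frac{\Gamma(d-1-\zeta)\,\Gamma(d+\zeta)}{\Gamma(d-1)\,\Gamma(d)}.$$
All these arguments are at least $0.3a$, because $d-1\ge a/2$ and $\zeta\le a/5$. Since $(\log\Gamma)''(x)\le x^{-1}+x^{-2}$, Taylor's theorem bounds the logarithm of the gamma ratio by $\zeta/(d-1)+C\zeta^2/a\le1+Cat^2$. Also $(1-t^2)^{-a}\le e^{2at^2}$. So, with $A=Ce^{Cmt^2}$,
$$E[\psi_v(U)^2\mid L]^{1/2}\le A(1-v)^{L/2}\qquad\text{for }0\le v\le t.$$

We have $\int_u^1(1-\psi_t)f=\int_u^{u/(1-t)}f$, and a substitution gives
$$h_{\psi_t}=1-\psi_t+a\int_0^t\frac{\psi_v}{1-v}\,dv.$$
Given $L$, the variable $\hat r^2-1/p$ is independent of $U$, and its beta moments bound its $L^2$ norm by $\min(1,(L+2)/a)$. By Minkowski's inequality, the conditional $L^2$ norm of $\delta[\psi_t]-1/p$ is at most
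$$1+A+\tfrac43A(L+2)\int_0^1(1-v)^{L/2}dv\le1+4A.\qquad∎$$

**Upper bound in Theorem 3(b).** From here on $\lambda=mns$, until the proof of Theorem 2(b). For an integer $k\ge1$, put
$$\Lambda_k=\frac{\lambda k^{3/2}}{\sqrt{m+k}},\qquad t=\frac1{4\sqrt{k(m+k)}},\qquad y_0=e^{-t\lambda/2}.$$
Observe that $\Lambda_k\asymp\Lambda$ whenever $k\asymp\ell$. With $\mathcal T_k$ the Chebyshev polynomial, define
$$\mathcal P(y)=\frac{\mathcal T_k(2y/y_0-1)}{\mathcal T_k(2/y_0-1)}=\sum_{j=0}^k\alpha_jy^j,\qquad \delta^{(k)}=\sum_{j=0}^k\alpha_j\,\delta[\psi_{jt}].$$
The coefficients sum to 1. By Lemma 3, a neuron with noncentrality $\lambda^*\ge\lambda$ has bias $-\rho'\mathcal P(e^{-t\lambda^*/2})$. The numerator of $\mathcal P$ is at most 1 in magnitude on $[0,y_0]$. Since $e^{x^2/2}\ge\cosh x$, its denominator satisfies
$$\mathcal T_k(2/y_0-1)=\mathcal T_{2k}(e^{t\lambda/4})\ge\cosh\big(2k\sqrt{t\lambda/2}\big)=\cosh\sqrt{\Lambda_k/2}.$$

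The roots of $\mathcal P$ are positive, so $\sum_j|\alpha_j|=|\mathcal P(-1)|\le6^k$. Here we used $x^k\le\mathcal T_k(x)\le(2x)^k$ for $x\ge1$. Since $kt\le1/4$ and $m(kt)^2\le k$, Lemma 3 bounds the standard deviation of $\delta^{(k)}$ by $e^{C_1k}$ for an absolute constant $C_1\ge1$. Averaging over neurons gives
$$\mathcal R\le2e^{-\sqrt{\Lambda_k/2}}+e^{C_1k}N^{-1/2}.$$
Choose $k=\lceil\ell/(4C_1)\rceil$, so that the second term is at most $Ce^{-\ell/4}$. The condition $I<7\ell$ implies $\lambda\le7\ell+\sqrt{7\ell m}$, and hence $\Lambda\le10\ell^2$. Both terms are therefore at most $Ce^{-c\sqrt\Lambda}$. ∎

### Lower bounds by moment matching

We take $\sigma=1$ and a grand mean of zero. We will use Le Cam's two-point argument in the following form. Suppose two laws are at total variation distance at most $1/2$ and are assigned target values $2\Delta$ apart. Under one of them, any estimator errs by at least $\Delta$ with probability at least $1/4$. Its root mean squared error under that law is then at least $\Delta/2$.

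Let $P_b$ be the law of one neuron's data when $\theta=\sqrt\lambda$ and $\vartheta$ is uniform on the sphere of radius $\sqrt b$. Every parameter in this mixture has ${\rm SNR}\ge s$ and $\rho=\lambda/(\lambda+b)$. Put $\mathcal L_b=dP_b/dP_0$. For independent $\vartheta,\vartheta'$ on two such spheres, the moments of the uniform distribution give
$$E_0[\mathcal L_b\mathcal L_{b'}]=E\,e^{\langle\vartheta,\vartheta'\rangle}=\sum_{j\ge0}\frac{(bb'/4)^j}{j!\,(m/2-1)_j},\tag{14}$$
where $(x)_j$ is the rising factorial.

**A two-point bound.** We show that in all cases
$$\mathcal R\ge c\min\big(1,(NI)^{-1/2}\big).\tag{15}$$
If $\lambda\le m$, compare $P_0^{\otimes N}$ with $P_b^{\otimes N}$ for $b=\sqrt{(m-2)/N}$. By Eq 14 their chi-squared divergence is at most $e^{1/2}-1$, so their total variation distance is below $1/2$. The targets differ by $b/(\lambda+b)$, and Eq 5 gives the claim.

If $\lambda>m$, give every neuron $(\theta,\vartheta)=\sqrt\lambda\,(\cos\phi,e_1\sin\phi)$, where $e_1$ is a unit vector. Compare $\phi=\arctan1$ with $\phi=\arctan1+\epsilon$, where $\epsilon=(N\lambda)^{-1/2}$. The two pooled mean vectors are at distance at most 1, so the total variation distance is below $1/2$. The targets differ by $\frac12\sin2\epsilon\ge\epsilon/2$, and Eq 5 again gives the claim. This completes Theorem 3(a).

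**Lemma 4.** *Let $C_2=2\times10^4$, and let $k\ge C_2I$ be an integer. There is a compactly supported signed measure $w$ on $[0,\infty)$ with $\int dw=0$ and $\int d|w|=1$ such that*
$$\Delta:=\int\frac{\lambda\,dw(b)}{\lambda+b}\ge\tfrac14e^{-20\sqrt{\Lambda_k}}\ge\tfrac14e^{-2k},\qquad \Big\|\int\mathcal L_b\,dw(b)\Big\|_{L^2(P_0)}\le e^{-3k}.$$

*Proof.* Put $B=\sqrt{k(m+k)}/100$. Eq 5 gives $B\ge\lambda$. By Hahn–Banach duality, there is a signed measure $w$ on $[0,B]$ of norm 1 that annihilates polynomials of degree less than $k$, and for which $\Delta$ equals the uniform distance from $\lambda/(\lambda+b)$ to those polynomials.

Substitute $b=B(1+x)/2$ and put $x_0=1+2\lambda/B\le3$. The function becomes $(x_0-1)/(x_0+x)$. Since $\operatorname{arccosh}x_0\le2\sqrt{\lambda/B}$, F3 gives $\Delta\ge\frac14e^{-2k\sqrt{\lambda/B}}$. This yields both stated bounds on $\Delta$.

For the norm, use $j!\ge(j/e)^j$ and
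$$(m/2-1)_j\ge\max\{(m/6)^j,\;j!/2^j\}\ge((m+j)/12)^j.$$
By Eq 14, the squared norm equals
$$\sum_{j\ge k}\frac{(\int b^jdw)^2}{4^j\,j!\,(m/2-1)_j}\le\sum_{j\ge k}\Big(\frac{9B^2}{j(m+j)}\Big)^j\le\sum_{j\ge k}e^{-7j}\le e^{-6k}.\qquad∎$$

**Proof of Theorem 2(a).** Integrate the bias under $P_b$ against $w$. By the Cauchy–Schwarz inequality,
$$\sup|E[\delta]-\rho|\ge\Delta-\Big|E_0\Big[\delta\int\mathcal L_b\,dw\Big]\Big|\ge\tfrac14e^{-2k}-\sqrt M\,e^{-3k}.$$
For $k=\lceil C_2I+\log(8\sqrt M)\rceil$, the right side is at least $\frac18e^{-2k}\ge cM^{-1}e^{-CI}$. ∎

**Lower bound in Theorem 3(b).** Take $k=\lceil7C_2\ell\rceil$. Twice the positive and negative parts of $w$ are probability measures. Under either one, draw $b$ independently for each neuron. The two resulting laws of the pooled data are at total variation distance at most $Ne^{-3k}\le1/2$.

The prior means of $\bar\rho$ differ by $2\Delta$, and its standard deviation under each prior is at most $1/(2\sqrt N)$. The two-point argument and the triangle inequality give
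$$\mathcal R\ge\frac\Delta2-\frac1{2\sqrt N}.$$
If $N^{-1/2}\le\Delta/2$, then $\mathcal R\ge\Delta/4$. Otherwise we use $I<7\ell\le7N$ in Eq 15 to obtain $\mathcal R\ge c/N\ge c\Delta^2/4$. In both cases $\mathcal R\ge ce^{-C\sqrt\Lambda}$.

**The consistency criterion.** In regime (b), the bounds show directly that $\mathcal R\to0$ exactly when $\Lambda\to\infty$. In regime (a), we have $I\le NI\le Ie^I$, so $\mathcal R\to0$ exactly when $I\to\infty$. In that regime $\lambda\ge I\ge7$, and Eq 5 gives
$$\sqrt I\le\lambda/\sqrt{m+1}\le\Lambda\le(1+2I)I^{3/2}.$$
Thus $I\to\infty$ exactly when $\Lambda\to\infty$. Splitting any sequence between the two regimes completes Theorem 3. ∎

### Optimality of the power of $\beta$

**Proof of Theorem 2(b).** Suppose that estimators $\delta_m$ with the stated properties exist along an unbounded sequence of $m$. We will obtain an entire function equal to $e^{z^2/2}/(1+z)$, which is impossible.

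**A family of mixtures.** Put
$$m_1=m-2,\qquad m_2=q+2,\qquad \kappa=\sqrt{2/m_1+2/m_2},\qquad \gamma=m_1\kappa\sim\sqrt{2mn/(n-1)}.$$
Let $E_*$ denote expectation when $\sigma=1$, $\theta=\sqrt\gamma$, $\vartheta=0$ and the grand mean is zero. Let $S_1=\|W\|^2$. Let $S_2$ be the sum of squares of the other $m_2$ coordinates, with $X$ replaced by $X-\sqrt\gamma$. Set $Z=(S_1/m_1-S_2/m_2)/\kappa$. Locally uniformly in real $x$,
$$\varphi_m(x):=E_*e^{xZ}=\Big(1-\frac{2x}{\kappa m_1}\Big)^{-m_1/2}\Big(1+\frac{2x}{\kappa m_2}\Big)^{-m_2/2}\longrightarrow e^{x^2/2}.$$

Fix $x\ge0$ and, for large $m$, tilt the law by $e^{xZ}/\varphi_m(x)$. The means are unchanged. The coordinates of $W$ acquire variance $v_x=(1-2x/(\kappa m_1))^{-1}$, and the others acquire variance $\sigma_x^2=(1+2x/(\kappa m_2))^{-1}$. The tilted law, with expectation $E_x$, is therefore a mixture of laws in our model, with $\sigma=\sigma_x$ and independent $N(0,v_x-\sigma_x^2)$ entries in $\vartheta$.

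Since $(v_x-\sigma_x^2)/\kappa\to x$, we have $\|\vartheta\|^2/\gamma\to x$ in probability. Hence the parameters of this mixture satisfy $\rho\to1/(1+x)$ and $\lambda/\gamma\to1+x$ in probability. Along such parameters ${\rm Var}(D/\sigma^2)\sim\gamma^2$, so the central limit theorem gives $\beta(\lambda)\to\Phi(-1-x)\le e^{-x^2/2}$, where $\Phi$ is the normal distribution function. By bounded convergence,
$$\limsup_m\Big|E_x\delta_m-\frac1{1+x}\Big|\le Me^{-(1+\eta)x^2/2}.\tag{16}$$

**Passage to an entire function.** The functions $H_m(z)=E_*[\delta_me^{zZ}]$ are holomorphic on vertical strips that expand to the whole plane. They are locally uniformly bounded, because $|H_m(z)|^2\le M\varphi_m(2\operatorname{Re}z)$. By Montel's theorem, a subsequence converges to an entire function $H$. For $x\ge0$,
$$H_m(x)=\varphi_m(x)E_x\delta_m,\qquad |H_m(x+iy)|\le\varphi_m(x)E_x|\delta_m|\le\sqrt M\,\varphi_m(x).$$
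On $\operatorname{Re}z\ge0$, define
$$g(z)=e^{\eta z^2/2}\Big(H(z)-\frac{e^{z^2/2}}{1+z}\Big).$$
Eq 16 gives $|g(x)|\le M$ for $x\ge0$, and the preceding bound gives
$$|g(x+iy)|\le(\sqrt M+1)\exp\Big(\frac{(1+\eta)x^2-\eta y^2}2\Big).$$
Thus $g$ is bounded on the positive real axis and on the region $\eta y^2\ge(1+\eta)x^2$. The two remaining sectors each have opening less than a right angle. By F4, $g$ is bounded on the half-plane.

On the imaginary axis, $|g(iy)|\le(\sqrt M+1)e^{-\eta y^2/2}$, so the second part of F4 gives $g\equiv0$. The identity $(1+z)H(z)=e^{z^2/2}$ then holds on the half-plane, and hence everywhere. It fails at $z=-1$, a contradiction. ∎
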